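\documentclass[12pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}

\title{A Short Proof of Growing-Grid Quantile Coverage\\ under Local Differential Privacy}
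\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Hu recently proved that a three-cohort procedure gives asymptotically exact simultaneous intervals for a growing number of quantiles under local differential privacy. We give a short, self-contained proof of their full theorem under the same hypotheses. An induction on the hyperbolic cosine of the error localizes the quantiles without stopping times. A single Lindeberg comparison then shows that the studentized maximum error has an asymptotically uniform rank among any fixed number of multiplier draws. Coverage with fixed, diverging, or exact multiplier calibration follows from this rank in a few lines. No high-dimensional limit theorem or bootstrap theorem is quoted, and the only concentration results used without proof are Hoeffding's lemma and Bernstein's inequality.
\end{abstract}

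\section{Introduction}\label{sec:intro}

Whether wages spread more above the median than below it is a question about three percentiles at once, and a finer description of a distribution involves many more. Such comparisons need intervals that cover all the percentiles together. Under local differential privacy (LDP), the intervals must be computed from randomized reports \citep{Warner1965,Duchi2018}, and the thresholds worth querying must be learned from such reports as well.

Online methods address several parts of this problem. \citet{Liu2023} give private inference for one quantile. Without privacy, \citet{CKW2023} bound the tails of recursive quantile estimates, and \citet{CKW2025} obtain simultaneous bands from a smoothed recursion. \citet{LiuHu2026} combine privacy with a growing grid. For a cumulative distribution function (CDF) $F$ and targets
\[
 Q_j=F^{-1}(\tau_j),\qquad 0<\tau_1<\cdots<\tau_{k_n}<1,
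\]
which may all depend on the number $n$ of users, they construct intervals with
\[
 \Pp\{Q_j\in\cI_{n,j}\text{ for all }j\le k_n\}\longrightarrow1-\alpha .
\]
Their main result, Theorem~3.10, proves this for the exact multiplier critical value and for a diverging number of multiplier draws. It also identifies the limit for a fixed number of draws. Theirs is the only earlier proof that we know. We reprove the whole theorem, replacing the two long parts of that proof.

Our first step concerns localization. The mean update of the quantile recursion shrinks the absolute error, and projection cannot enlarge it. The function $\cosh(\lambda x)$ increases with $|x|$, and bounded centered noise changes its expectation by at most a Gaussian factor. A one-step induction therefore makes every iterate sub-Gaussian at the required scale. We take this device from \citet{AltschulerTalwar2022}, who use it for the Langevin algorithm.

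Our second step concerns calibration. A score sum and its $M$ multiplier versions are exactly uncorrelated and have the same covariance. One Gaussian comparison for the stacked sums thus makes their $M+1$ maxima asymptotically independent and identically distributed, and the rank of the first is asymptotically uniform. This is already the fixed-$M$ assertion. It also gives every moment of the bootstrap $p$-value, from which the other assertions follow. Studying a statistic jointly with its replicates is an idea of \citet{Hoeffding1952}, developed for the bootstrap by \citet{BucherKojadinovic2019}.

Section~\ref{sec:method} recalls the procedure, and Section~\ref{sec:theory} gives the hypotheses and results. Section~\ref{sec:connections} compares the argument with earlier ones, and Section~\ref{sec:conclusion} comments on its scope. The appendices contain the complete proofs.

\section{Private scores and the three-cohort procedure}\label{sec:method}

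The procedure in this section is that of \citet{LiuHu2026}, and we keep most of their notation. The $n$ users form three consecutive cohorts of deterministic sizes $n_1,n_2,n_3$. Each sends one report at privacy level $\eps=\eps_n$. The first $t$ reports generate the $\sigma$-field $\cF_t$, and $[L,U]$ is a fixed public bracket.

\subsection{Bounded unbiased scores}

A report combines the range tree of \citet{Cormode2019} with the unary encoding of \citet{Wang2017}. Public thresholds $x_1\le\cdots\le x_d$ cut the line into the cells $(-\infty,x_1],(x_1,x_2],\ldots,(x_d,\infty)$. These are the first $d+1$ leaves of a complete binary tree of depth $H_d=\lceil\log_2(d+1)\rceil$. Let $I_v$ indicate that the user's cell lies under node $v$, and put $q_\eps=1/(e^\eps+1)$. The user picks a level uniformly from $\{1,\ldots,H_d\}$. The report gives this level and, for its nodes, independent bits $Z_v$ with means $q_\eps+(1/2-q_\eps)I_v$. The server sets
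\[
 \psi_v=H_d\,\frac{Z_v-q_\eps}{1/2-q_\eps}
\]
on the chosen level and $\psi_v=0$ on the others.

Let $\cD_r^-$ and $\cD_r^+$ be the roots of the maximal subtrees that partition the first $r$ leaves and the remaining leaves, respectively. The score for threshold $x_r$ is
\[
 G=\omega\sum_{v\in\cD_r^-}\psi_v+(1-\omega)\Bigl(1-\sum_{v\in\cD_r^+}\psi_v\Bigr).
\]
The weight $\omega\in[0,1]$ is a deterministic function of $d$, $r$, $\eps$, and the target probability. Liu and Hu choose it to reduce variance; its value plays no role here.

Given the user's value, $\psi_v$ has mean $I_v$. Also $|\psi_v|\le2H_de^\eps/(e^\eps-1)$. Each of $\cD_r^\pm$ has at most one node per level, so each sum has at most one nonzero term. Hence
\begin{equation}\label{eq:score}
 \E(G\mid\text{earlier reports})=F(x_r),
 \qquad
 |G|\le\cB_{d,\eps}:=1+\frac{2H_de^\eps}{e^\eps-1}.
\end{equation}

\subsection{Learning and calibration}

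Stage 1 starts from deterministic points $q_{0,j}\in[L,U]$. User $t$ is queried at the $k_n$ thresholds $q_{t-1,j}$, with resulting scores $G^{(1)}_{t,j}$. Writing $\Pi$ for projection onto an interval, set
\[
 q_{t,j}=\Pi_{[L,U]}\bigl[q_{t-1,j}-\gamma_t(G^{(1)}_{t,j}-\tau_j)\bigr],
 \qquad
 q_j^0=\frac1{n_1}\sum_{t=1}^{n_1}q_{t,j}.
\]
Stage 2 queries the $2k_n$ thresholds $q_j^0\pm h_n$ and forms score averages $\ol G^{(2)}_{j,\pm}$. Stage 3 queries the $k_n$ thresholds $q_j^0$. Its scores $G^{(3)}_{i,j}$ have average $\ol G^{(3)}_j$ and empirical variance $\wh\sigma_j^2=n_3^{-1}\sum_i(G^{(3)}_{i,j}-\ol G^{(3)}_j)^2$. The density and quantile estimates are
\[
 \wt f_j=\frac{\ol G^{(2)}_{j,+}-\ol G^{(2)}_{j,-}}{2h_n},
 \qquad
 \wh f_j=\min\{\varpi_n^{-1},\max(\varpi_n,\wt f_j)\},
 \qquad
 \check Q_j=q_j^0+\frac{\tau_j-\ol G^{(3)}_j}{\wh f_j}.
\]

Let $\xi_i^{(b)}$, $b\ge1$, be independent $N(0,1)$ variables, independent of the reports. With $\max\varnothing=0$, define
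\begin{equation}\label{eq:statistics}
 T_n=\max_{j:\,\wh\sigma_j>0}\frac{\sqrt{n_3}\,\wh f_j|\check Q_j-Q_j|}{\wh\sigma_j},
 \qquad
 T_b^*=\max_{j:\,\wh\sigma_j>0}
 \frac{\bigl|\sum_{i=1}^{n_3}\xi_i^{(b)}(G^{(3)}_{i,j}-\ol G^{(3)}_j)\bigr|}{\sqrt{n_3}\,\wh\sigma_j}.
\end{equation}
The exact critical value is $c^*_{1-\alpha}=\inf\{z:\Pp(T_1^*\le z\mid\cF_n)\ge1-\alpha\}$. Its Monte Carlo version $\wh c^{\,*}_{1-\alpha}$ is the $r_{M,\alpha}$-th smallest of $T_1^*,\ldots,T_M^*$, where
\[
 r_{M,\alpha}=\min\{M,\lceil(M+1)(1-\alpha)\rceil\}.
\]
For either critical value $c$, the interval for target $j$ is
\[
 \cI_{n,j}(c)=\Bigl[\check Q_j-\frac{c\,\wh\sigma_j}{\wh f_j\sqrt{n_3}},\
 \check Q_j+\frac{c\,\wh\sigma_j}{\wh f_j\sqrt{n_3}}\Bigr]\cap[L,U]
\]
when $\wh\sigma_j>0$, and $\cI_{n,j}(c)=[L,U]$ otherwise.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Assumptions}

The following are Assumptions~3.1--3.6 of \citet{LiuHu2026}. All constants are independent of $n$. Put
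\[
 \ell_n=\log\{2k_n(n+1)\},\qquad B_{1n}=\cB_{k_n,\eps_n},\qquad B_{2n}=\cB_{2k_n,\eps_n}.
\]

\begin{assumption}[Sampling and interior targets]\label{ass:iid}
User values are independent draws from a continuous $F$, and each user reports once with fresh randomization. All $\tau_j$ lie in a fixed compact subset of $(0,1)$. For some $\delta_0>0$, all $Q_j$ lie in $[L+3\delta_0,U-3\delta_0]$.
\end{assumption}

\begin{assumption}[Local density]\label{ass:smooth}
On $\bigcup_j[Q_j-2\delta_0,Q_j+2\delta_0]$, the distribution has a density $f$ with $0<f_-\le f\le f_+<\infty$ and $|f(x)-f(y)|\le L_f|x-y|^\beta$, where $0<\beta\le1$.
\end{assumption}

\begin{assumption}[Secant bounds]\label{ass:secant}
For all $j$ and all $q\in[L,U]\setminus\{Q_j\}$,
\[
 0<\mu\le\frac{F(q)-\tau_j}{q-Q_j}\le L_F<\infty .
\]
\end{assumption}

\begin{assumption}[Gain and burn-in]\label{ass:gain}
For $t\ge1$, $\gamma_t=\gamma_0t^{-a}$, where $1/2<a<1$ and $0<\gamma_0\le1/(2L_F)$. Some deterministic integers $1\le b_n<n_1$ satisfy
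\begin{equation}\label{eq:burn}
 B_{1n}\bigl\{\sqrt{\gamma_{b_n}\ell_n}+\gamma_{b_n}\ell_n\bigr\}\longrightarrow0,
\end{equation}
as well as $b_n/n_1\to0$ and $\exp(-\frac\mu2\sum_{t=1}^{b_n}\gamma_t)=o\{\min(r_{1n},\delta_0)\}$, where
\begin{equation}\label{eq:r1n}
 r_{1n}=\frac{b_n}{n_1}+B_{1n}\sqrt{\frac{\ell_n}{n_1}}
 +B_{1n}n_1^{a/2-1}\sqrt{\ell_n}
 +\bigl(B_{1n}^2\ell_nn_1^{-a}\bigr)^{(1+\beta)/2}.
\end{equation}
\end{assumption}

\begin{assumption}[Bandwidth and clipping]\label{ass:density}
The deterministic tuning sequences obey $0<h_n<\delta_0$, $\varpi_n\downarrow0$, and
\[
 d_n:=r_{1n}^\beta+h_n^\beta+\frac{B_{2n}}{h_n}\Bigl(\sqrt{\frac{\ell_n}{n_2}}+\frac{\ell_n}{n_2}\Bigr)\longrightarrow0.
\]
\end{assumption}

Center the Stage-3 scores as $Y_{i,j}=G^{(3)}_{i,j}-F(q_j^0)$, with average $\ol Y_j$ and conditional variance $\sigma_j^2=\E(Y_{i,j}^2\mid\cF_{n_1+n_2})$. This variance is positive because every score depends on at least one randomized bit. Set
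\[
 \ul\sigma_n=\min_j\sigma_j,\qquad K_n=2B_{1n}/\ul\sigma_n,\qquad R_n=r_{1n}d_n+r_{1n}^{1+\beta}.
\]

\begin{assumption}[Growth]\label{ass:growth}
Both $K_n^2\ell_n^7/n_3$ and $\sqrt{n_3\ell_n}\,R_n/\ul\sigma_n$ are $o_{\Pp}(1)$.
\end{assumption}

\subsection{Localization and learning rates}

We control the error \emph{before} projection,
\[
 y_{t,j}=q_{t-1,j}-\gamma_t(G^{(1)}_{t,j}-\tau_j)-Q_j .
\]
One bound then locates the iterate and also shows when projection is inactive.

\begin{proposition}[Sub-Gaussian iterates]\label{prop:cosh}
Under Assumptions~\ref{ass:iid}, \ref{ass:secant}, and~\ref{ass:gain}, there is a constant $C_0$ such that, for all $n$, $j\le k_n$, $1\le t\le n_1$, and $\lambda\in\R$,
\[
 \E\cosh(\lambda y_{t,j})\le\exp\bigl(\lambda^2C_0B_{1n}^2\gamma_t/2\bigr).
\]
\end{proposition}

This bound holds from the first iterate and has no separate initialization term. It leads directly to the rates in Theorems~3.7--3.9 of \citet{LiuHu2026}.

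\begin{proposition}[Learning rates and one-step remainder]\label{prop:rates}
Under Assumptions~\ref{ass:iid}--\ref{ass:density},
\begin{align}
 \max_j|q_j^0-Q_j|&=O_{\Pp}(r_{1n}),\label{eq:rate1}\\
 \max_j|\wh f_j-f(Q_j)|&=O_{\Pp}(d_n),\label{eq:rate2}\\
 \max_j|\wh f_j(\check Q_j-Q_j)+\ol Y_j|&=O_{\Pp}(R_n).\label{eq:rate3}
\end{align}
\end{proposition}

\subsection{Uniform ranks and simultaneous coverage}

All calibration statements will follow from the rank
\[
 N_{n,M}=\#\{1\le b\le M:T_b^*<T_n\}.
\]

\begin{proposition}[Uniform rank]\label{prop:rank}
Under Assumptions~\ref{ass:iid}--\ref{ass:growth}, for each fixed $M\ge1$, the law of $N_{n,M}$ converges to the uniform law on $\{0,\ldots,M\}$.
\end{proposition}

\begin{theorem}[Simultaneous coverage; Liu and Hu]\label{thm:main}
Let Assumptions~\ref{ass:iid}--\ref{ass:growth} hold.
\begin{enumerate}
\item[(i)] For fixed $M$ and $\alpha\in(0,1)$,
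$\Pp(T_n\le\wh c^{\,*}_{1-\alpha})\to r_{M,\alpha}/(M+1)$.
\item[(ii)] For the exact critical value,
\[
 \sup_{0<\alpha<1}\bigl|\Pp(T_n\le c^*_{1-\alpha})-(1-\alpha)\bigr|\longrightarrow0 .
\]
\item[(iii)] For any sequence $M=M_n\to\infty$, statement (ii) also holds for $\wh c^{\,*}_{1-\alpha}$.
\end{enumerate}
For each of these critical values $c$, the probability $\Pp\{Q_j\in\cI_{n,j}(c)\text{ for all }j\le k_n\}$ equals $\Pp(T_n\le c)$ and so has the same limit.
\end{theorem}

This contains every assertion of their Theorem~3.10, where the supremum is over $[\alpha_0,1-\alpha_0]$. Since the hypotheses are the same, it applies wherever they have been verified. This includes the fixed-privacy regime $\log k_n=o(n^{1/9})$ of their Corollary~3.11.

\section{Connections with earlier arguments}\label{sec:connections}

Table~\ref{tab:compare} lists the steps that change. Summation by parts, the density estimate, and the one-step identity follow \citet{LiuHu2026}, and averaging goes back to \citet{PolyakJuditsky1992}.

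\begin{table}[htbp]
\centering\small
\caption{The two proofs of Theorem~\ref{thm:main}. Lemma numbers in the middle column refer to \citet{LiuHu2026}.}\label{tab:compare}
\begin{tabular}{>{\raggedright\arraybackslash}p{0.15\linewidth}>{\raggedright\arraybackslash}p{0.46\linewidth}>{\raggedright\arraybackslash}p{0.29\linewidth}}
\toprule
Step & Original proof & Present proof\\
\midrule
Localization & Squared-error recursion, first-crossing time, weighted bounds for a stopped martingale, and Freedman's inequality (Lemma C.1); propagation of the initial error (Lemma C.3) & Induction on $\E\cosh(\lambda y_{t,j})$\\
\addlinespace
Gaussian comparison & A quoted central limit theorem, a quoted conditional bootstrap theorem, and Nazarov's inequality (Lemma E.3) & One comparison and one density bound, both proved\\
\addlinespace
Critical values & A quantile sandwich; the Dvoretzky--Kiefer--Wolfowitz inequality with a second sandwich; a beta integral & The rank $N_{n,M}$\\
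\bottomrule
\end{tabular}
\end{table}

The hyperbolic cosine is the one-dimensional case of the rotation-invariant moment generating function of \citet{AltschulerTalwar2022}; \citet{LJC2024} use that function for nonlinear discrete-time systems. \citet{CKW2023} also work with a moment generating function, for the nonprivate quantile recursion. \citet{Chandak2026} gives a different elementary concentration argument for unprojected contractive recursions with gains of order $1/t$.

\citet{BucherKojadinovic2019} show that bootstrap consistency for a weakly convergent statistic is equivalent to its joint convergence with replicates to independent copies. Here $T_n$ need not converge, so we first transform it by the CDF of a Gaussian maximum. Coverage with a fixed number of resamples is studied by \citet{Hall1986} and \citet{PaulKuchibhotla2026}. We establish that case first and deduce the others from it.

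The Gaussian comparison is Lindeberg replacement with a smoothed maximum, as in \citet{Chatterjee2005} and \citet{DengZhang2020}. It uses the stability of the smoothing weights from \citet{CCK2013}. The density bound and its proof are due to \citet{CCK2015}. We prove both so that no work is left inside a citation. A reader who accepts the tools quoted in the original proof can instead apply Proposition~2.1 of \citet{CCK2017} to our stacked vectors and use Nazarov's inequality. That gives exponent $1/6$ in place of $1/8$ in Lemma~\ref{lem:joint}, and the two bounds vanish under the same condition.

\section{Concluding remarks}\label{sec:conclusion}

Growing-grid coverage rests on two facts: the localization errors are sub-Gaussian, and the maximum error is asymptotically exchangeable with its multiplier replicates. The devices behind these facts are known. Our contribution is to combine them so that the proof needs neither a stopped martingale nor an approximation of the conditional bootstrap law.

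The reporting channel enters only through \eqref{eq:score} and the fact that the Stage-3 score vectors are conditionally i.i.d.\ with positive variances. The proof therefore applies to any other channel with these properties whose envelopes, taken to be at least one, and variances satisfy the assumptions. The results of \citet{LiuHu2026} on privacy, optimal fusion, and interval width are separate from the coverage theorem and are not reproved here.

\appendix
\section*{Proof organization}

Appendix~\ref{app:learning} proves Propositions~\ref{prop:cosh} and~\ref{prop:rates}. Appendix~\ref{app:gauss} gives the Gaussian comparison, and Appendix~\ref{app:rank} proves Proposition~\ref{prop:rank} and Theorem~\ref{thm:main}. We write $k=k_n$, $\ell=\ell_n>1$, and $\|\cdot\|$ for the maximum norm. The constant $C$ may change between lines but does not depend on $n$, $j$, or $t$.

We quote two inequalities \citep[Chapter~2]{BLM2013}, and also use them conditionally. \emph{Hoeffding's lemma}: if $|W|\le B$, then $\E e^{\lambda(W-\E W)}\le e^{\lambda^2B^2/2}$ for all real $\lambda$. \emph{Bernstein's inequality}: the average $\ol W$ of $m$ i.i.d.\ centered variables, bounded in absolute value by $A$ and with variance at most $s^2$, satisfies $\Pp(|\ol W|>s\sqrt{2x/m}+Ax/m)\le2e^{-x}$ for $x>0$.

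Say that $W$ has \emph{proxy} $v>0$ if $\E\cosh(\lambda W)\le e^{\lambda^2v/2}$ for all real $\lambda$. Markov's inequality then gives $\Pp(|W|>x)\le2e^{-x^2/(2v)}$. Thus, for at most $e^\ell$ variables $W_s$ with proxies $v_s$,
\begin{equation}\tag{$*$}\label{eq:union}
 \Pp\bigl(|W_s|\le2\sqrt{v_s\ell}\text{ for all }s\bigr)\ge1-2e^{-\ell}\longrightarrow1.
\end{equation}
By repeated use of Hoeffding's lemma, a sum of $N$ successive scores bounded by $B$, each centered at its conditional mean, has proxy $NB^2$.

\section{Localization and the One-Step Remainder}\label{app:learning}

Write $B=B_{1n}$ and $f_j=f(Q_j)$. Dropping the index $j$, put $e_t=q_t-Q$ and $\zeta_t=G_t^{(1)}-F(q_{t-1})$.

\begin{proof}[Proof of Proposition~\ref{prop:cosh}]
Set $y_0=e_0$. Since $Q\in[L,U]$, we have $|e_t|\le|y_t|$ for all $t\ge0$. Write
\[
 y_t=u_t-\gamma_t\zeta_t,\qquad u_t=e_{t-1}-\gamma_t\{F(q_{t-1})-\tau\}.
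\]
The variable $u_t$ is $\cF_{t-1}$-measurable. The secant bounds and $\gamma_tL_F\le1$ give $|u_t|\le(1-\mu\gamma_t)|y_{t-1}|$. Apply Hoeffding's lemma to each of the two exponentials in $\cosh$:
\[
 \E\{\cosh(\lambda y_t)\mid\cF_{t-1}\}
 \le e^{\lambda^2B^2\gamma_t^2/2}\cosh(\lambda u_t)
 \le e^{\lambda^2B^2\gamma_t^2/2}\cosh\{\lambda(1-\mu\gamma_t)y_{t-1}\}.
\]
By induction, starting from $\cosh x\le e^{x^2/2}$, the variable $y_t$ has proxy $v_t$, where
\[
 v_0=(U-L)^2,\qquad v_t=(1-\mu\gamma_t)^2v_{t-1}+B^2\gamma_t^2 .
\]
Since $a<1$, there is a fixed $t_0\ge1$ with $\gamma_t/\gamma_{t-1}\ge1-1/t\ge1-\mu\gamma_t$ for $t>t_0$. Since $B\ge1$, we can choose $C_0\ge1/\mu$, independent of $n$, with $v_t\le C_0B^2\gamma_t$ for $1\le t\le t_0$. For $t>t_0$ this bound passes from $t-1$ to $t$, because
\[
 v_t\le(1-\mu\gamma_t)C_0B^2\gamma_t+B^2\gamma_t^2\le C_0B^2\gamma_t .\qedhere
\]
\end{proof}

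\begin{proof}[Proof of Proposition~\ref{prop:rates}]
By Assumption~\ref{ass:smooth}, the remainder $\cR_j(x)=F(Q_j+x)-\tau_j-f_jx$ satisfies
\begin{equation}\label{eq:taylor}
 |\cR_j(x)|\le L_f|x|^{1+\beta}\qquad(|x|\le2\delta_0).
\end{equation}

\textit{Step 1: the average.}
Proposition~\ref{prop:cosh} and \eqref{eq:union} show that, with probability tending to one,
\[
 |e_t|\le|y_t|\le2B\sqrt{C_0\gamma_t\ell}\qquad\text{for all }j\le k,\ 1\le t\le n_1 .
\]
Work on this event. For large $n$ and $t\ge b_n$, the bound is at most $\delta_0$ by \eqref{eq:burn}. Projection is then inactive, so $e_t=y_t$. For $b_n<t\le n_1$ this rearranges to
\[
 f_je_{t-1}=\frac{e_{t-1}-e_t}{\gamma_t}-\zeta_t-\cR_j(e_{t-1}).
\]
We sum over these $t$. Summation by parts and $0\le\gamma_{t+1}^{-1}-\gamma_t^{-1}\le Ct^{a-1}$ bound the first sum by
\[
 \frac{|e_{b_n}|}{\gamma_{b_n}}+\frac{|e_{n_1}|}{\gamma_{n_1}}
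 +C\sum_{t=b_n}^{n_1-1}|e_t|\,t^{a-1}\le CB\sqrt\ell\,n_1^{a/2}.
\]
By \eqref{eq:union}, the second sum is at most $2B\sqrt{n_1\ell}$ in absolute value for all $j$, with probability tending to one. By \eqref{eq:taylor} and $a(1+\beta)/2<1$, the third is at most $Cn_1(B^2\ell n_1^{-a})^{(1+\beta)/2}$. Finally, $\sum_{t=b_n+1}^{n_1}e_{t-1}$ omits exactly $b_n$ terms of $\sum_{t=1}^{n_1}e_t$, each bounded by $U-L$. Dividing by $n_1$ and using $f_j\ge f_-$ gives the four terms of \eqref{eq:r1n}. This proves \eqref{eq:rate1}.

\textit{Step 2: the density.}
Put $e_j^0=q_j^0-Q_j$. Since $d_n\to0$ forces $r_{1n}\to0$, we may work on the event $\max_j|e_j^0|\le\delta_0$. By \eqref{eq:score}, $\E(\wt f_j\mid\cF_{n_1})$ is the average of $f$ over $[q_j^0-h_n,q_j^0+h_n]$. Applying \eqref{eq:union} to the $2k$ centered Stage-2 averages gives, with probability tending to one,
\[
 |\wt f_j-f_j|\le L_f(|e_j^0|+h_n)^\beta+\frac{2B_{2n}}{h_n}\sqrt{\frac{\ell}{n_2}}\qquad\text{for all }j.
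\]
For large $n$, the interval $[\varpi_n,\varpi_n^{-1}]$ contains every $f_j$, so clipping cannot increase the error. This proves \eqref{eq:rate2}.

\textit{Step 3: the correction.}
The definition of $\check Q_j$ gives
\[
 \wh f_j(\check Q_j-Q_j)+\ol Y_j=(\wh f_j-f_j)e_j^0-\cR_j(e_j^0).
\]
Now \eqref{eq:rate3} follows from \eqref{eq:rate1}, \eqref{eq:rate2}, and \eqref{eq:taylor}.
\end{proof}

\section{One Joint Gaussian Comparison}\label{app:gauss}

Let $X_1,\ldots,X_m$ be i.i.d.\ centered vectors in $\R^k$, independent of the multipliers, with unit coordinate variances and $\|X_i\|\le K$. Necessarily $K\ge1$. Let $Z$ be centered Gaussian with the covariance of $X_1$, which may be singular, and let $\Gamma$ be the CDF of $\|Z\|$. Recall that $2k\le e^\ell$.

\begin{lemma}[Density of a Gaussian maximum]\label{lem:density}
The function $\Gamma$ is Lipschitz with constant $3\sqrt\ell$.
\end{lemma}

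\begin{proof}
Put $Z_{k+j}=-Z_j$, so that $\|Z\|=\max_{s\le2k}Z_s$. Let $A_s$ be the event that $s$ is the first maximizing index. Gaussian regression gives $Z_s-Z_u=(1-\E Z_sZ_u)Z_s-Z_u'$, with the vector $(Z_u')_u$ independent of $Z_s$. The slopes $1-\E Z_sZ_u$ are nonnegative, so $\Pp(A_s\mid Z_s=z)$ is nondecreasing in $z$. Write $\phi$ and $\Phi$ for the standard normal density and CDF. Then $\|Z\|$ has density $\phi g$, where
\[
 g(z)=\sum_{s\le2k}\Pp(A_s\mid Z_s=z)\le e^\ell
\]
is nondecreasing. In particular $1\ge\int_z^\infty\phi g\ge g(z)\{1-\Phi(z)\}$. For $z\ge0$ we also have $\phi(z)/(1+z)\le1-\Phi(z)$, since the derivative of $-\phi(z)/(1+z)$ is at most $\phi(z)$. Therefore
\[
 \phi(z)g(z)\le\min\{1+z,\ e^{\ell-z^2/2}\}\le1+\sqrt{2\ell}\le3\sqrt\ell\qquad(z\ge0).\qedhere
\]
\end{proof}

\begin{lemma}[A sum and its multiplier versions]\label{lem:joint}
Put $\xi_i^{(0)}=1$ and $S_b=\|m^{-1/2}\sum_{i=1}^m\xi_i^{(b)}X_i\|$. With $C$ depending only on $M$,
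\[
 \sup_{z_0,\ldots,z_M}\Bigl|\Pp(S_0\le z_0,\ldots,S_M\le z_M)-\prod_{b=0}^M\Gamma(z_b)\Bigr|\le C\eta,
 \qquad \eta=\Bigl(\frac{K^2\ell^7}{m}\Bigr)^{1/8}.
\]
\end{lemma}

\begin{proof}
We may assume $\eta\le1$. Set $\delta=\eta/\sqrt\ell$, $\theta=\ell/\delta$, and $\kappa=\theta/\sqrt m$. Then $\kappa K\ell=\eta^3/\ell\le1$.

\textit{Step 1: stacking.}
Let $W_i$ list the $p=2k(M+1)$ variables $\pm\xi_i^{(b)}X_{i,j}$, in blocks $b=0,\ldots,M$. Let $W_1',\ldots,W_m'$ be i.i.d.\ centered Gaussian vectors with the same covariance, independent of the $W_i$. Since $\E\xi_i^{(b)}\xi_i^{(b')}=\1\{b=b'\}$, the blocks of $m^{-1/2}\sum_iW_i'$ are independent copies of $(Z,-Z)$. Let $w\in\R^p$ equal $z_b$ on block $b$. With coordinatewise inequalities, the two quantities to be compared are $\Pp(m^{-1/2}\sum_iW_i\le w)$ and $\Pp(m^{-1/2}\sum_iW_i'\le w)$.

\textit{Step 2: smoothing.}
Define a smoothed maximum and its probability weights by
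\[
 \Lambda(x)=\frac1\theta\log\sum_{s\le p}e^{\theta(x_s-w_s)},
 \qquad \pi_s(x)=e^{\theta\{x_s-w_s-\Lambda(x)\}}.
\]
Then $0\le\Lambda(x)-\max_s(x_s-w_s)\le\theta^{-1}\log p\le(M+1)\delta$. Fix a smooth $\chi:\R\to[0,1]$ equal to one on $(-\infty,M+1]$ and zero on $[M+2,\infty)$. The function $\Psi=\chi(\Lambda/\delta)$ satisfies
\begin{equation}\label{eq:smooth}
 \1\{x\le w\}\le\Psi(x)\le\1\{x\le w+(M+2)\delta\}.
\end{equation}
The first three derivatives of $t\mapsto\Lambda(x+ty)$ are the mean, $\theta$ times the variance, and $\theta^2$ times the third central moment of $(y_s)$ under the weights $\pi_s(x+ty)$. With $A=\sum_s\pi_s(x+ty)|y_s|^3$, they are bounded by $A^{1/3}$, $\theta A^{2/3}$, and $8\theta^2A$. For $0\le t\le1$ we have $\pi_s(x+ty)\le e^{2\theta\|y\|}\pi_s(x)$, so the chain rule gives
\begin{equation}\label{eq:third}
 \Bigl|\frac{d^3}{dt^3}\Psi(x+ty)\Bigr|
 \le CA\Bigl(\frac1{\delta^3}+\frac{\theta}{\delta^2}+\frac{\theta^2}{\delta}\Bigr)
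 \le\frac{C\ell^2}{\delta^3}\sum_s\pi_s(x)|y_s|^3e^{2\theta\|y\|}.
\end{equation}

\textit{Step 3: replacement.}
Replace $W_i$ by $W_i'$ one index at a time. At step $i$, expand $\Psi$ to second order around $x=m^{-1/2}(\sum_{u<i}W_u'+\sum_{u>i}W_u)$, which is independent of $W_i$ and $W_i'$. The two Taylor polynomials have equal expectations. By \eqref{eq:third} and $\sum_s\pi_s=1$, the expected absolute remainder for $W\in\{W_i,W_i'\}$, with coordinates $W(s)$, is at most
\[
 C\ell^2\delta^{-3}m^{-3/2}\max_s\E\bigl\{|W(s)|^3e^{2\kappa\|W\|}\bigr\}.
\]
For $W=W_i$, put $\Xi=\max_{0\le b\le M}|\xi_i^{(b)}|$. Since $\kappa K\le1$ and $\E|X_{i,j}|^3\le K$, the last expectation is at most $K\,\E(\Xi^3e^{2\Xi})\le CK$. For $W=W_i'$, the Cauchy--Schwarz and Jensen inequalities bound it by
\[
 \sqrt{15}\,\bigl(\E e^{4\|W\|}\bigr)^{\kappa/2}\le\sqrt{15}\,(2pe^8)^{\kappa/2}\le C,
\]
since $\kappa\le\kappa\ell\le1$. The $m$ replacements thus change $\E\Psi$ by at most $CK\ell^2\delta^{-3}m^{-1/2}=C\eta$.

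Apply this and \eqref{eq:smooth} at $w$ and at $w-(M+2)\delta$:
\[
 \prod_b\Gamma\{z_b-(M+2)\delta\}-C\eta
 \le\Pp(S_b\le z_b\text{ for all }b)
 \le\prod_b\Gamma\{z_b+(M+2)\delta\}+C\eta .
\]
By Lemma~\ref{lem:density}, removing the shifts costs at most $C\delta\sqrt\ell=C\eta$.
\end{proof}

\section{Ranks and Coverage}\label{app:rank}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Given $\cF_{n_1+n_2}$, Appendix~\ref{app:gauss} applies to $X_{i,j}=Y_{i,j}/\sigma_j$ with $m=n_3$ and $K=K_n$. The continuous CDF $\Gamma$ is now determined by the first two stages, and $\eta=o_{\Pp}(1)$ by Assumption~\ref{ass:growth}. For $u_b\in(0,1)$, take $z_b=\max\{z:\Gamma(z)\le u_b\}$ in Lemma~\ref{lem:joint}. Bounded convergence gives, unconditionally,
\begin{equation}\label{eq:uniform}
 \bigl(\Gamma(S_0),\ldots,\Gamma(S_M)\bigr)\rightsquigarrow\operatorname{Uniform}\bigl([0,1]^{M+1}\bigr).
\end{equation}
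Since $\Gamma(2\sqrt\ell)\ge1-2e^{-\ell}$ by \eqref{eq:union}, it follows that each $S_b$ is $O_{\Pp}(\sqrt\ell)$. In particular, the sample mean satisfies $\|\ol X\|=S_0/\sqrt m=O_{\Pp}(\sqrt{\ell/m})$.

The variables $X_{i,j}^2-1$ have absolute value and conditional variance at most $K^2$. Also $\wh\sigma_j^2/\sigma_j^2=m^{-1}\sum_iX_{i,j}^2-\ol X_j^{\,2}$. Bernstein's inequality with $x=2\ell$ and a union bound give
\begin{equation}\label{eq:scale}
 \max_j\bigl|\wh\sigma_j^2/\sigma_j^2-1\bigr|
 =O_{\Pp}\bigl(K\sqrt{\ell/m}+K^2\ell/m\bigr)=o_{\Pp}(1/\ell).
\end{equation}
So all $\wh\sigma_j$ are positive with probability tending to one.

Write $T_0^*=T_n$. Let $T_b^\circ$ be $T_b^*$ with $\sigma_j$ in place of $\wh\sigma_j$ throughout \eqref{eq:statistics}. By \eqref{eq:rate3} and the bound on $\|\ol X\|$,
\begin{align*}
 |T_0^\circ-S_0|&=O_{\Pp}(\sqrt m\,R_n/\ul\sigma_n),\\
 |T_b^\circ-S_b|&\le\Bigl|m^{-1/2}\sum_i\xi_i^{(b)}\Bigr|\,\|\ol X\|=O_{\Pp}(\sqrt{\ell/m})\qquad(1\le b\le M).
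\end{align*}
Both are $o_{\Pp}(\ell^{-1/2})$ by Assumption~\ref{ass:growth}. By \eqref{eq:scale}, also $|T_b^*-T_b^\circ|=o_{\Pp}(1/\ell)\,T_b^\circ=o_{\Pp}(\ell^{-1/2})$. Lemma~\ref{lem:density} now gives $\Gamma(T_b^*)-\Gamma(S_b)=o_{\Pp}(1)$, so \eqref{eq:uniform} holds with $T_b^*$ in place of $S_b$.

Each strict ordering of $\Gamma(T_0^*),\ldots,\Gamma(T_M^*)$ therefore has limiting probability $1/(M+1)!$. Because $\Gamma$ is nondecreasing, it forces the same strict ordering of $T_0^*,\ldots,T_M^*$. Each value of $N_{n,M}$ corresponds to $M!$ of these orderings, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\wh f_j>0$ and $Q_j\in[L,U]$, the simultaneous coverage event for a critical value $c\ge0$ is exactly $\{T_n\le c\}$.

(i) By the definition of an order statistic,
\begin{equation}\label{eq:order}
 \{T_n\le\wh c^{\,*}_{1-\alpha}\}=\{N_{n,M}<r_{M,\alpha}\}.
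\end{equation}
Proposition~\ref{prop:rank} gives the limit $r_{M,\alpha}/(M+1)$.

(ii) Let $V_n=\Pp(T_1^*<T_n\mid\cF_n)$. Given $\cF_n$, the rank $N_{n,M}$ is binomial with parameters $M$ and $V_n$. Hence, for every fixed $M$,
\[
 \E V_n^M=\Pp(N_{n,M}=M)\longrightarrow\frac1{M+1}.
\]
These are the moments of the uniform law on $[0,1]$, so $V_n$ converges to it in distribution. As the limit CDF is continuous, both $\Pp(V_n<u)$ and $\Pp(V_n\le u)$ tend to $u$ uniformly on $[0,1]$. Now $T_n\le c^*_{1-\alpha}$ holds exactly when $\Pp(T_1^*\le z\mid\cF_n)<1-\alpha$ for every $z<T_n$. Thus
\[
 \{V_n<1-\alpha\}\subseteq\{T_n\le c^*_{1-\alpha}\}\subseteq\{V_n\le1-\alpha\},
\]
which proves (ii).

(iii) The binomial variance gives $\E(N_{n,M_n}/M_n-V_n)^2\le1/(4M_n)\to0$, so $N_{n,M_n}/M_n$ is also asymptotically uniform. By \eqref{eq:order}, $\Pp(T_n\le\wh c^{\,*}_{1-\alpha})=r_{M_n,\alpha}/M_n+o(1)$ uniformly in $\alpha$. Finally, $|r_{M_n,\alpha}/M_n-(1-\alpha)|\le2/M_n$.
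\end{proof}

\end{document}
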